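# IMPROVING ON THE EMPIRICAL DISTRIBUTION IN SELECTION BIAS MODELS

Claude

*Autonomous unpublished manuscript*

Vardi's nonparametric maximum likelihood estimator (NPMLE) takes the place of the empirical distribution function when the data are $s$ samples from weighted versions of an unknown $F$. We ask whether it is admissible, as the empirical distribution function is, and if not, by how much it can be improved. The weight functions are assumed to be known, positive and Lipschitz on $[0,1]$, and the loss is integrated squared error. For two samples with nonproportional weights, the NPMLE is admissible if and only if there are at most three observations in all. For any fixed number of samples with nonproportional weights, and sample sizes growing in positive limiting proportions, the improvement is of first order. Given any $F_0$ with a density bounded away from zero, some estimator removes a fixed fraction of the risk at $F_0$ and does not increase the risk at any $F$. We identify the best possible limiting fraction with its counterpart in the Gaussian limit experiment. For proportional weights the fraction is zero at every sample size.

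*AMS subject classifications.* Primary 62G05, 62C15; secondary 62G20.

*Key words and phrases.* Admissibility, nonparametric maximum likelihood, selection bias, Stein effect.

## 1. Introduction

Consider independent samples of sizes $n_1,\dots,n_s\ge1$, the $i$th being drawn from

$$dF_i=w_i\,dF/W_i(F),\qquad W_i(F)=\int w_i\,dF. \tag{1.1}$$

Throughout, $F$ ranges over all cumulative distribution functions (cdf's) on $[0,1]$, and the $w_i$ are known, strictly positive and Lipschitz. The weights are called *proportional* if every ratio $w_i/w_1$ is constant, and *nonproportional* otherwise. Put $N=\sum n_i$. Vardi (1985) showed that the NPMLE $\hat F$ exists, is unique, and is a sufficient statistic. We judge a cdf-valued estimator $\delta$ by

$$R(F,\delta)=E_F\|\delta-F\|^2, \tag{1.2}$$

where the norm is that of $L^2=L^2[0,1]$. Call $\delta$ *safe* if $R(F,\delta)\le R(F,\hat F)$ for every $F$. The NPMLE is admissible if all safe estimators have the same risk function.

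Suppose that two laboratories measure the same quantity. The first samples without bias, and the second has the slight bias $w_2(t)=1+\varepsilon t$. A theory predicts that $F$ is uniform. Can the prediction be used to lower the risk if it is right, with no increase at all if it is wrong? For $\varepsilon=0$ it cannot, since $\hat F$ is then the empirical distribution function (EDF), which is admissible (Cohen and Kuo, 1985). We shall see that for every small $\varepsilon\ne0$ it can, and that in large samples more than 16 percent of the risk can be removed.

Earlier work would suggest a negative answer in both cases. Gill, Vardi and Wellner (1988) proved that $\hat F$ is asymptotically Gaussian and efficient, and Clémençon and Laforgue (2022) gave finite-sample error bounds. Stepwise Bayes arguments establish the admissibility of the EDF (see also Brown, 1988), of the Kaplan–Meier estimator (Meeden, Ghosh, Srinivasan and Vardeman, 1989), and of maximum likelihood in decomposable log-linear models (Meeden, Geyer, Lang and Funo, 1998). Smoothing can improve the EDF asymptotically at smooth $F$ (Read, 1972), but such an estimator cannot be safe. The EDF also shows that a Stein effect in the limit experiment need not yield any safe improvement in finite samples. We know of no earlier study of admissibility in the model (1.1) with nonproportional weights.

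Section 2 sets up a way of accounting for changes in risk. Theorem 1 of Section 3 decides admissibility for two samples of any sizes, and for $s$ large samples. The improvement found there is extremely small, and Section 4 shows how to magnify it. Theorem 2 of Section 5, the main result, gives the limit of the smallest normalized risk that a safe estimator can have at $F_0$. Section 6 contains the example above and some remarks. A computation with three-point samples is deferred to the Appendix.

## 2. The estimator and the price of an improvement

Put $\lambda_i=n_i/N$. *In asymptotic statements $s$ and the weights are fixed, and each $\lambda_i$ tends to a positive limit.* The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the weights, on $F_0$ and on the limits of the $\lambda_i$, but not on $N$, $F$ or the data. When the sample sizes are fixed, they may depend on these too. We identify a distribution $P$ with its cdf and write $Pf=\int f\,dP$. The pooled sample is $x=(x_1,\dots,x_N)$, and its EDF is $P_x$.

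For $v\in\mathbb R^s$ with $\sum\lambda_iv_i=0$, let

$$\omega_v=\sum_i\lambda_iw_ie^{v_i},\qquad J(P,v)=P\log\omega_v .$$

This function of $v$ is coercive, and on bounded sets its Hessian is bounded above and away from zero, uniformly in $P$. Its minimizer $v(P)$ is characterized by

$$P(w_ie^{v_i}/\omega_v)=1,\qquad i=1,\dots,s, \tag{2.1}$$

which implies $|v(P)|\le C$. Let $\Theta(P)$ be the distribution proportional to $dP/\omega_{v(P)}$. Theorem 2 of Vardi (1985) states that $\hat F=\hat F_x=\Theta(P_x)$. In particular, $\hat F_x$ gives mass at least $c/N$ to each observation.

The inverse of $\Theta$ is $F\mapsto P_F=\sum\lambda_iF_i$. For Lipschitz $f$,

$$\int_{[0,t]}f\,dP=f(t)P(t)-\int_0^tf'(u)P(u)\,du .$$

With total mass one, this formula extends both maps to an $L^2$ neighborhood of the set of cdf's. By the implicit function theorem they are smooth, jointly with $\lambda$, and

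$$|v(P)-v(P')|\le C\|P-P'\|,\qquad c\|P-P'\|\le\|\Theta(P)-\Theta(P')\|\le C\|P-P'\|. \tag{2.2}$$

Now $P_x-P_F$ is an average of independent, centered elements of $L^2$ of norm at most one. The bounded differences inequality and (2.2) give

$$\Pr\nolimits_F\{\sqrt N\|\hat F-F\|>t\}\le Ce^{-ct^2}\quad\text{for all }F\text{ and }t>0. \tag{2.3}$$

For a bounded measurable $L^2$-valued statistic $g$, define its *gain* by

$$\Delta_g(F)=R(F,\hat F)-R(F,\hat F+g).$$

We need not require $\hat F+g$ to be a cdf, since projecting it onto the closed convex set of cdf's can only lower the loss. The *price* of a real function $\Gamma$ of $F$ is

$$\Lambda(\Gamma)=\inf\{t>0:\ \text{for some }g,\ \Gamma(F)\le t\Delta_g(F)\text{ for all }F\}.$$

Thus if $\Gamma\ge0$ and $\Lambda(\Gamma)<t$, some safe estimator gains at least $\Gamma/t$. The price is monotone and positively homogeneous. It is also subadditive, because $\Delta_g$ is concave in $g$.

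Let $z=(z_1,\dots,z_{N+1})$ consist of $x$ and an independent draw from $F$, in random order, and let $z^k$ be $z$ with $z_k$ deleted. The price of a function $G(z)$ means the price of $F\mapsto E_FG(z)$. Events are identified with their indicators.

Let $K(x)$ be the average of $\prod_kw_{i(k)}(x_k)$ over all assignments of labels $i(k)$ in which label $i$ is used $n_i$ times. Given $z$, the probability that $z_k$ is the extra draw is

$$\mu_k(z)=K(z^k)\Big/\sum_lK(z^l),$$

whatever $F$ may be. Changing one point changes $K$ by a bounded factor, so $\mu_k\ge c/N$.

A *correction* is a measurable family of uniformly Lipschitz functions $\varphi_x$ on $[0,1]$, symmetric in $x$, with $\hat F_x\varphi_x=0$. Integration by parts shows that $g=-\varphi_x'$ lowers the loss by $2F\varphi_x-\|\varphi_x'\|^2$. Hence its gain is $E_F(2S-T)$, where

$$S(z)=\sum_k\mu_k\varphi_{z^k}(z_k),\qquad T(z)=\sum_k\mu_k\|\varphi'_{z^k}\|^2. \tag{2.4}$$

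This identity plays the role of Stein's (1981) unbiased estimate of risk.

**LEMMA 1.** *Let $G,G_1,G_2$ be bounded nonnegative functions of $z$, and let $A\ge0$. If some correction has $S\ge G-G_1$ and $T\le AG+G_2$, then*

$$\Lambda(G)\le A+2\Lambda(G_1)+2\Lambda(G_2)^{1/2}.$$

**PROOF.** If $\epsilon>0$ and $\epsilon A\le1$, the correction $\epsilon\varphi$ gains at least $E_F(\epsilon G-2\epsilon G_1-\epsilon^2G_2)$. By subadditivity,

$$\epsilon\Lambda(G)\le1+2\epsilon\Lambda(G_1)+\epsilon^2\Lambda(G_2).$$

Let $1/\epsilon$ decrease to $A+\Lambda(G_2)^{1/2}$. □

## 3. Admissibility of the NPMLE

Let $t=(t_1,t_2,t_3)$ be distinct points, and let $r=(r_1,r_2,r_3)$ be positive integers with sum $N-1$. Write $e_j$ for the unit vectors of $\mathbb R^3$. Let $p^j_l$ be the mass that the NPMLE gives to $t_l$ when the pooled sample has multiplicities $r+e_j$ at $t$. Define

$$H(r,t)=\frac{p^1_2\,p^2_3\,p^3_1}{p^1_3\,p^2_1\,p^3_2}. \tag{3.1}$$

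For the EDF this ratio is one. The equation $H=1$ is analogous to Kolmogorov's cycle criterion for reversibility. The next lemma turns its failure into a safe improvement, which persists when there are no ties.

**LEMMA 2.** *Suppose $H(r,t)\ne1$. For some $\epsilon>0$, the event $E$ that $z$ has a point within $\epsilon$ of each of $t_1,t_2,t_3$ has finite price. If, as $N\to\infty$, we have $r_j\ge cN$, $|t_j-t_l|\ge c$ for $j\neq l$, and $|H-1|\ge cN^{-2}$, then we may take $\epsilon\ge N^{-C}$ and $\Lambda(E)\le e^{CN\log N}$.*

**PROOF.** *Step I: samples in three tight clusters.* Choose numbers $\beta_{jl}$ with

$$\sum_lp^j_l\beta_{jl}=0,\qquad(r_j+2)\beta_{jj}=1,\qquad(r_l+1)\beta_{jl}+(r_j+1)\beta_{lj}=1\quad(j\ne l). \tag{3.2}$$

After the last two groups of equations are used, three equations remain in the unknowns $(r_2+1)\beta_{12}$, $(r_3+1)\beta_{23}$ and $(r_1+1)\beta_{31}$. Their determinant is

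$$\pm(p^1_2p^2_3p^3_1-p^1_3p^2_1p^3_2)\Big/\prod_j(r_j+1)\ne0,$$

so a solution exists.

Let $\rho_0$ be one third of the least distance between the $t_l$. Let $b_j$ equal $\beta_{jl}$ within distance $\rho_0$ of $t_l$, with linear interpolation in between and constant extension outside. For $0<\rho\le\rho_0$ and any tuple $x$, put

$$\tau(x)=\big(\rho-\max_k\operatorname{dist}(x_k,\{t_1,t_2,t_3\})\big)_+ .$$

An $N$-tuple $x$ has *type $j$* if $\tau(x)>0$ and the numbers of its points near $t_1,t_2,t_3$ are $r+e_j$. By (2.2), $\hat F_x$ is then within $C\sqrt\rho$ of the distribution $p^j$. We can therefore fix $\rho$ so that $|\hat F_xb_j|\le1/(2N+2)$ for every $x$ of type $j$. For such $x$ define

$$\psi_x=\tau(x)^2(b_j-\hat F_xb_j)+M\tau(x)\operatorname{dist}(\,\cdot\,,\{x_1,\dots,x_N\}),$$

where $M=1+4\max|\beta_{jl}|$. Put $\psi_x=0$ if $x$ has no type. Since $\hat F_x$ is supported on the sample, $\hat F_x\psi_x=0$.

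Fix $z$, let $\mathcal K$ be the set of $k$ for which $z^k$ has a type, and suppose $\mathcal K\neq\varnothing$. Write $\tau=\tau(z)$, $\tau_k=\tau(z^k)$ and $d_k=\operatorname{dist}(z_k,z^k)$. Then $0\le\tau_k-\tau\le d_k$, so

$$0\le\tau_k^2-\tau^2\le2\tau_kd_k. \tag{3.3}$$

If $z^k$ has type $j$, let $B_k=b_j(z_k)-\hat F_{z^k}b_j$. By (3.3) and the choice of $M$,

$$\psi_{z^k}(z_k)\ge\tau^2B_k+\tau_kd_k .$$

If $\tau>0$, the cluster sizes of $z$ are $r+e_j+e_l$ for some $j,l$, and (3.2) gives $\sum_{\mathcal K}B_k\ge1/2$. Whether or not $\tau>0$, it follows that

$$\sum_k\psi_{z^k}(z_k)\ge\frac{\tau^2}2+\sum_{\mathcal K}\tau_kd_k\ge\frac1{2N+2}\sum_{\mathcal K}\tau_k^2. \tag{3.4}$$

Also $\|\psi_x'\|\le(M+\max_j\|b_j'\|)\tau(x)$, and $c^N\le K\le C^N$. So the correction $\varphi_x=\psi_x/K(x)$ has $S\ge0$ and $T\le AS$ for a finite $A$. By Lemma 1 and (3.4), the event

$$E^*=\{\text{some }z^k\text{ has type 1 and }\tau(z^k)\ge\rho/2\}$$

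has finite price. Under the additional hypotheses, $M$, $\|b_j'\|$ and $1/\rho$ can all be bounded by $N^C$, and so $\Lambda(E^*)\le e^{CN}$.

*Step II: releasing the points one at a time.* Choose integer vectors

$$(1,1,1)=r^{(3)}\le r^{(4)}\le\dots\le r^{(N)}=r+e_1,$$

each obtained from its predecessor by adding a unit vector. Put $\rho_j=j\rho/(2N)$. Say that a tuple belongs to $E_j$ if, for each $l$, at least $r^{(j)}_l$ of its points lie within $\rho_j$ of $t_l$. As events for $z$, we have $E_N\subset E^*$.

Suppose $r^{(j+1)}=r^{(j)}+e_l$. Let $f$ be one within $\rho_j$ of $t_l$, zero beyond distance $\rho_{j+1}$, and linear in between. Use the correction

$$\varphi_x=I[x\in E_j]\,(1-f/\hat F_xf),$$

noting that $\hat F_xf\ge c/N$ for $x\in E_j$. We have $z\in E_j$ if and only if some $z^k\in E_j$. Moreover, $z^k\in E_j$ and $f(z_k)>0$ together imply $z\in E_{j+1}$. Hence

$$S\ge(c/N)I[E_j]-CN\,I[E_{j+1}],\qquad T\le CN^4\rho^{-2}I[E_j].$$

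Lemma 1 gives $\Lambda(E_j)\le CN^6\rho^{-2}+CN^2\Lambda(E_{j+1})$. Iterating from $j=N-1$ down to $3$ proves both assertions, with $\epsilon=\rho_3$. □

The following lemma is proved in the Appendix.

**LEMMA 3.** *Suppose the weights are nonproportional.*

(a) *If $s=2$ and $N\ge4$, then $H(r,t)\ne1$ for some $r$ and $t$.*

(b) *For any $s$, there are disjoint closed intervals $I_1,I_2,I_3$ of positive length and, for all large $N$, a vector $r$ with $r_j\ge cN$, such that $|H(r,t)-1|\ge cN^{-2}$ for all $t\in I_1\times I_2\times I_3$.*

**THEOREM 1.** *Let the weights be positive and Lipschitz on $[0,1]$.*

(a) *If they are proportional, or if $N\le3$, the NPMLE is admissible.*

(b) *If they are nonproportional, $s=2$ and $N\ge4$, some safe estimator has strictly smaller risk than the NPMLE at every $F$ whose support is $[0,1]$.*

(c) *If they are nonproportional, $s$ is arbitrary, and the $n_i/N$ have positive limits, the conclusion of* (b) *holds for all large $N$.*

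**PROOF.** Parts (b) and (c) follow from Lemmas 2 and 3, since $\Pr_F(E)>0$ when $F$ has full support.

For (a) we use the stepwise Bayes method. Let $\delta$ be safe. We show that $\delta=\hat F$ for all data $y$, by induction on the size of the set $D$ of distinct observed values. Let $p$ be a strictly positive distribution on $D$. The induction hypothesis gives

$$\sum_y\Pr\nolimits_p(y)\big(\|\delta(y)-p\|^2-\|\hat F(y)-p\|^2\big)\le0, \tag{3.5}$$

the sum being over data whose set of values is exactly $D$. It suffices to find a possibly improper prior under which each such $y$ has finite positive marginal mass and posterior mean $\hat F(y)$. Integrating (3.5) then shows that a positive combination of the numbers $\|\delta(y)-\hat F(y)\|^2$ is at most zero.

For proportional weights, let $q$ be the probability vector with $q_t\propto w_1(t)p_t$. Give it the density $(\sum_tq_t/w_1(t))\prod_tq_t^{-1}$. The posterior mean of $p_t$ is proportional to the multiplicity of $t$ divided by $w_1(t)$, as required.

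Now let $N\le3$. If $|D|$ is $1$ or $N$, all the data in question have the same NPMLE, and a point prior will do. There remains $N=3$, $D=\{t_1,t_2\}$. Let $o=p_{t_1}/p_{t_2}$, and let $o_j$ be its maximum likelihood estimate when $t_1$ occurs $j$ times. The expected multiplicity of $t_1$ increases strictly with $o$, so $o_1<o_2$. Hence some two-point law $\nu$ on $(0,\infty)$ has mean $o_1$ and second moment $o_1o_2$. Take the prior

$$(1+o)\,o^{-1}\prod_i\big(w_i(t_1)o+w_i(t_2)\big)^{n_i}\,\nu(do).$$

The posterior means of $p_{t_1}$ and $p_{t_2}$ have ratio $\int o^jd\nu/\int o^{j-1}d\nu=o_j$ for $j=1,2$. □

## 4. Magnifying the improvement

*In this section the weights are nonproportional, $N$ is large, and $F_0$ has a density bounded away from zero.* Put $P_0=P_{F_0}$.

Cover $I_1\times I_2\times I_3$ by at most $N^C$ small cubes and apply Lemmas 2 and 3(b) to each. This gives

$$\Lambda\{z\text{ has a point in each of }I_1,I_2,I_3\}\le e^{CN\log N}. \tag{4.1}$$

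We shall use the square root in Lemma 1 repeatedly to reach a polynomial price near $F_0$. First we reduce the calculations to ones involving the pooled EDF. Write $\operatorname{Ave}$ for the average over $k=1,\dots,N+1$, and $\operatorname{Lip}$ for the Lipschitz constant.

**LEMMA 4.** *Let $\eta_x$ be a measurable, uniformly Lipschitz family, symmetric in $x$, with $P_x\eta_x=0$. There is a correction for which*

$$S(z)=a(z)\operatorname{Ave}\,(1+\epsilon_k)\eta_{z^k}(z_k),\qquad T(z)\le C\max_k\operatorname{Lip}(\eta_{z^k})^2,$$

*where $c\le a(z)\le C$ and $|\epsilon_k|\le C/N$. The constants do not depend on $\eta$.*

**PROOF.** Let $v=v(P_x)$. Assign independent labels to the points of $x$, giving $x_k$ the label $i$ with probability $\lambda_iw_i(x_k)e^{v_i}/\omega_v(x_k)$. These probabilities are bounded below, and by (2.1) the expected label totals are $n_1,\dots,n_s$. By the lattice local limit theorem, the totals take exactly these values with probability $N^{-(s-1)/2}\pi(x)$, where $c\le\pi(x)\le C$. Since $\sum n_iv_i=0$, it follows that

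$$K(x)=k_N\,\pi(x)\exp\{NJ(P_x,v(P_x))\},$$

with $k_N$ independent of $x$.

Take $\varphi_x=\omega_{v(P_x)}\eta_x/\pi(x)$. Then $\hat F_x\varphi_x=0$. The bound on $T$ holds because $\sup|\eta_x|\le\operatorname{Lip}(\eta_x)$. Writing $v^k=v(P_{z^k})$, we have

$$K(z^k)\varphi_{z^k}(z_k)=k_N\exp\{(N+1)J(P_z,v^k)\}\,\eta_{z^k}(z_k).$$

By (2.2), $v^k$ lies within $C/N$ of the minimizer of $J(P_z,\cdot)$. The exponent is therefore $(N+1)J(P_z,v(P_z))+O(1/N)$. For the same reason, each $K(z^k)$ is within a bounded factor of $k_N\exp\{(N+1)J(P_z,v(P_z))\}$. Substitution in (2.4) completes the proof. □

**LEMMA 5.** *For some constant $C_1$, both of the following have price at most $N^{C_1}$:*

(a) *the event $\{\|P_z-P_0\|\le N^{-1/4}\}$;*

(b) *the function $F\mapsto\big(\Pr_F\{\|P_x-P_0\|\le N^{-1/4}\}\big)^{1/2}$.*

**PROOF.** Let $m=3\lceil2\log_2N\rceil$. Choose functions $f_1,\dots,f_m$ with disjoint supports, $m/3$ of them supported in each $I_j$, such that

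$$0\le f_l\le1,\qquad\operatorname{Lip}(f_l)\le Cm,\qquad P_0f_l\ge c/m .$$

For a tuple $x$ of length $N$ or $N+1$, and $B\subset\{1,\dots,m\}$, put

$$y_l(x)=\frac mN\sum_kf_l(x_k),\qquad U_B=\prod_{l\in B}y_l .$$

(Such products are familiar eigenfunctions of the Moran model of population genetics.) Since $\sum y_l\le2m$, the arithmetic–geometric mean inequality gives $U_B\le e^m$.

Let $\Lambda_h=\max_{|B|=h}\Lambda(U_B)$. If $|B|>2m/3$, then $U_B(z)$ vanishes unless $z$ meets all three intervals. So (4.1) gives

$$\Lambda_{2m/3+1}\le e^{CN\log N}. \tag{4.2}$$

For $|B|=h>2m/3+1$, apply Lemma 4 to

$$\eta_x=\sum_{l\in B}U_{B\setminus l}(x)\,mf_l-hU_B(x).$$

Deleting $z_k$ changes at most one $y_l$, namely the one with $f_l(z_k)>0$. Therefore

$$\sum_k\sum_{l\in B}U_{B\setminus l}(z^k)\,mf_l(z_k)=NhU_B(z),\qquad\sum_kU_B(z^k)=(N+1-h)U_B(z).$$

It follows that

$$\operatorname{Ave}\eta_{z^k}(z_k)=\frac{h(h-1)}{N+1}U_B(z),\qquad\operatorname{Ave}|\eta_{z^k}(z_k)|\le2hU_B(z).$$

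As $h>2m/3\to\infty$, Lemma 4 gives, for large $N$,

$$S\ge cU_B/N,\qquad T\le Cm^4e^m\sum_{l\in B}U_{B\setminus l}.$$

Since $e^m\le N^C$, Lemma 1 yields $\Lambda_h\le N^{C}\Lambda_{h-1}^{1/2}$. We use this $m/3-1$ times, starting from (4.2). Because $2^{m/3-1}\ge N^2/2$, the result is

$$\Lambda(U)\le N^{C},\qquad U=y_1\cdots y_m. \tag{4.3}$$

On the event in (a), $P_zf_l\ge P_0f_l-CmN^{-1/4}\ge c/m$ for every $l$. Hence $U\ge c^m\ge N^{-C}$ there, and (a) follows.

For (b), let $\vartheta=\min_lm\,Ff_l$. Expanding $U$ as a sum over $m$ distinct observations shows that $E_FU\ge(c\vartheta)^m$. For the minimizing $l$, the event in (b) requires $\sum_kf_l(x_k)\ge cN/m$. This sum of independent $[0,1]$-valued variables has mean at most $CN\vartheta/m$. By Chernoff's bound, the event has probability at most

$$\min(1,C\vartheta)^{cN/m}\le(C\vartheta)^{2m}.$$

Its square root is thus at most $N^CE_FU$, and (4.3) applies. □

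We next use a shrinkage of James–Stein type whose tails decay so quickly that Lemma 5 pays for cutting them off.

**LEMMA 6.** *For all large $N$, and all $b$ with $1\le b\le N^{1/8}$,*

$$\Lambda\big(N^{-1}I[\sqrt N\|F-F_0\|\le b]\big)\le Cb^2 .$$

**PROOF.** Fix an integer $\nu\ge\max(1,4C_1)$ and put $d=4\nu+2$. Let $u=(u_1,\dots,u_d)$ be the orthonormal polynomials of $P_0$ of degrees $1,\dots,d$. Their Lipschitz constants are bounded in $N$. Define

$$\xi(P)=Pu,\qquad Q(P)=|\xi(P)|^2+\|P-P_0\|^2,\qquad h(P)=\big(1+NQ(P)/b^2\big)^{-\nu}.$$

Apply Lemma 4 to

$$\eta_x=-I[Q(P_x)\le N^{-1/2}/4]\;h(P_x)\;\xi(P_x)\cdot\big(u-\xi(P_x)\big).$$

Write $\xi,Q,h$ for the values at $P_z$, and $Q_k,h_k$ for those at $P_{z^k}$. Put $\bar u_k=u(z_k)-\xi$. Deleting a point changes $\sqrt Q$ by $O(1/N)$, so $S=T=0$ when $Q>N^{-1/2}$.

Suppose that $Q\le N^{-1/2}/9$. Then the indicator in $\eta_{z^k}$ equals one for every $k$. Since $\xi(P_{z^k})=\xi-\bar u_k/N$ and $\operatorname{Ave}\bar u_k=0$,

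$$\operatorname{Ave}\eta_{z^k}(z_k)=(1+N^{-1})\operatorname{Ave}\big\{h_k|\bar u_k|^2/N-(h_k-h)\,\xi\cdot\bar u_k\big\}. \tag{4.4}$$

Uniformly in this region, the matrix $\operatorname{Ave}\bar u_k\bar u_k^{\mathsf T}$ tends to the identity, and

$$|Q_k-Q|\le\frac2N\big(|\xi\cdot\bar u_k|+\sqrt Q\big)+O(N^{-2}).$$

In particular, $|Q_k-Q|/(b^2/N+Q)=O(N^{-1/2})$. Thus $h_k=(1+o(1))h$, and

$$|h_k-h|\le(\nu+o(1))\,h\,\frac{|Q_k-Q|}{b^2/N+Q}.$$

Using $|\xi|^2\le Q$, we obtain $\operatorname{Ave}|h_k-h||\xi\cdot\bar u_k|\le(4\nu+o(1))h/N$. So (4.4) is at least $(2-o(1))h/N$. Also $\operatorname{Ave}|\eta_{z^k}(z_k)|=o(h)$. Lemma 4 now gives

$$S\ge ch/N,\qquad T\le Ch^2(Q+N^{-2})\le Cb^2h/N .$$

In the remaining region $N^{-1/2}/9<Q\le N^{-1/2}$ we have $h_k\le CN^{-\nu/4}$. There $|S|\le CN^{-\nu/4}$ and $T\le CN^{-\nu/2}$. This region is contained in the event of Lemma 5(a). By Lemma 1 and the choice of $\nu$,

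$$\Lambda\big(N^{-1}h\,I[Q\le N^{-1/2}/9]\big)\le Cb^2 .$$

Finally, if $\sqrt N\|F-F_0\|\le b$, then $NQ\le Cb^2$ with probability at least $1/2$. On that event $h\ge c$ and $Q\le N^{-1/2}/9$. The lemma follows. □

## 5. The best safe estimator

Let $F_0$ have a density bounded away from zero. If $F_N\to F_0$ in $L^2$, the central limit theorem in Hilbert space shows that $\sqrt N(P_x-P_{F_N})$ converges under $F_N$ to a centered Gaussian element $Y$. Its covariance kernel is

$$\sum_i\lambda_i\{F_{0i}(t\wedge t')-F_{0i}(t)F_{0i}(t')\},$$

with the limiting $\lambda_i$. Let $\dot\Theta$ be the limiting derivative of $\Theta$ at $P_{F_0}$. The delta method gives

$$\sqrt N(\hat F-F_N)\to_d Z=\dot\Theta Y\quad\text{in }L^2. \tag{5.1}$$

For $F_N=F_0$ this is the limit of Gill, Vardi and Wellner (1988). By (2.3) the moments converge as well.

Let $\Sigma$ be the covariance operator of $Z$. It is injective, since the covariance of $Y$ is injective and $\dot\Theta$ is invertible. Denote its eigenvalues by $\sigma_1^2\ge\sigma_2^2\ge\dots>0$. Call a measurable map $D:L^2\to L^2$ *feasible* if

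$$E\|D(\theta+Z)-\theta\|^2\le\operatorname{tr}\Sigma\quad\text{for all }\theta\text{ in the range of }\Sigma .$$

These are the safe estimators of the Gaussian shift experiment. Put

$$R^*=\inf\{E\|D(Z)\|^2:\ D\text{ feasible}\}.$$

**THEOREM 2.** *Let the weights be positive, Lipschitz and nonproportional on $[0,1]$. Let each $n_i/N$ tend to a positive limit, and let $F_0$ have a density bounded away from zero. Then $NR(F_0,\hat F)\to\operatorname{tr}\Sigma$, whereas*

$$N\inf\{R(F_0,\delta):\ R(F,\delta)\le R(F,\hat F)\text{ for all }F\}\ \longrightarrow\ R^*. \tag{5.2}$$

*Moreover, for every $d\ge3$,*

$$R^*\le\operatorname{tr}\Sigma-\frac{d(d-2)}{\sigma_1^{-2}+\dots+\sigma_d^{-2}}<\operatorname{tr}\Sigma. \tag{5.3}$$

For proportional weights, Theorem 1(a) shows that the left side of (5.2) tends to $\operatorname{tr}\Sigma$ instead.

**PROOF.** The first assertion follows from (5.1) and (2.3).

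*The bound* (5.3). Write $X_l$ for the coordinates of $X=\theta+Z$ in the eigenbasis, and put $q=\sum_{l\le d}X_l^2\sigma_l^{-4}$. The estimator of Berger (1976) subtracts $(d-2)X_l\sigma_l^{-2}/q$ from $X_l$ for $l\le d$. By Stein's identity its risk is $\operatorname{tr}\Sigma-(d-2)^2Eq^{-1}$, so it is feasible. At $\theta=0$, split the standard normal vector $(X_l/\sigma_l)_{l\le d}$ into its length and direction, and apply Jensen's inequality to the direction. This gives

$$Eq^{-1}\ge\frac{d}{(d-2)\sum_{l\le d}\sigma_l^{-2}},$$

and (5.3) follows.

*The lower bound in* (5.2). This is a standard passage to the limit experiment. Let $\delta_N$ be safe, and pass to a subsequence along which $NR(F_0,\delta_N)$ converges. Along a further subsequence, $\sqrt N(\hat F-F_0)$ and the coordinates of $\sqrt N(\delta_N-F_0)$ converge jointly under $F_0$, in $L^2\times\mathbb R^\infty$, to some $(Z,D^*)$.

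Given $a\in L^2$, choose $f$ with $f'=-\dot\Theta^*a$, and let $dF_N\propto e^{f/\sqrt N}dF_0$. The log likelihood ratio of $F_N$ to $F_0$ is

$$\sqrt N(P_x-P_{F_0})f-\tfrac12\langle a,\Sigma a\rangle+o(1).$$

Jointly with the preceding variables, it converges to $\langle a,Z\rangle-\frac12\langle a,\Sigma a\rangle$. Also $\sqrt N(P_{F_N}-P_{F_0})\to E(Y\langle a,Z\rangle)$, and so $\sqrt N(F_N-F_0)\to\Sigma a$. Safety, (5.1) and Fatou's lemma give

$$E\Big[e^{\langle a,Z\rangle-\langle a,\Sigma a\rangle/2}\,\|D^*-\Sigma a\|^2\Big]\le\operatorname{tr}\Sigma .$$

By Jensen's inequality and the Cameron–Martin formula, $D(Z)=E(D^*\mid Z)$ is feasible. By Fatou's lemma again, $\lim NR(F_0,\delta_N)\ge E\|D(Z)\|^2\ge R^*$.

*The upper bound in* (5.2). Fix a feasible $D$ with $\gamma=\operatorname{tr}\Sigma-E\|D(Z)\|^2>0$, and fix $\alpha\in(0,1)$. Let $B$ be a large number, and put $M=(\log B)^{2/3}$. Constants below do not depend on $B$. For $g:L^2\to L^2$, write

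$$\mathcal G_g(\theta)=-E\{2\langle g(\theta+Z),Z\rangle+\|g(\theta+Z)\|^2\}$$

for the gain in the Gaussian experiment.

*Step I: regularization.* There is a continuous $g$, depending on finitely many coordinates, such that

$$\|g\|\le M,\qquad\mathcal G_g(\theta)\ge\gamma I[\theta=0]-B^{-5}\quad\text{for all }\|\theta\|\le B^2. \tag{5.4}$$

To construct it, let $\Pi$ be the projection on the first $d$ eigenvectors, and start with

$$g(X)=E\,\Pi D(\Pi X+Z'-\Pi Z')-\Pi X,$$

where the expectation is over an independent copy $Z'$ of $Z$. Feasibility at $\Pi\theta$ and Jensen's inequality give, for every $\theta\in L^2$,

$$\mathcal G_g(\theta)\ge\gamma I[\theta=0]-\sum_{l>d}\sigma_l^2 .$$

Next shorten $g$ to length at most $M$. This projects the estimate $\Pi X+g(X)$ onto the ball of radius $M$ about $\Pi X$. The ball contains $\Pi\theta$ unless $\|Z\|>M$, so the gain falls by at most

$$4E(\|Z\|^2;\|Z\|>M)\le Ce^{-cM^2}=o(B^{-5}).$$

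Finally approximate this bounded function on $\mathbb R^d$ in Gaussian measure by a continuous one with the same bound. The gains converge uniformly for bounded $\theta$. Taking $d$ large and the approximation close proves (5.4).

*Step II: localization.* We use a logarithmic cutoff, a device familiar from proofs of admissibility (cf. Brown, 1971). Let

$$\chi(X)=\begin{cases}1,&\|X\|\le B,\\ 2-\log\|X\|/\log B,&B<\|X\|<B^2,\\ 0,&\|X\|\ge B^2,\end{cases}$$

and put $\tilde g=\alpha\chi^2g$. Write $\chi_0=\chi(\theta)$ and $\zeta=\chi(\theta+Z)-\chi_0$. Then

$$|\zeta|\le\frac{\|Z\|(1+\|Z\|)}{(\|\theta\|\vee B)\log B}.$$

We also have

$$|(\chi_0+\zeta)^2-\chi_0^2|\le2\chi_0|\zeta|+\zeta^2,\qquad(\chi_0+\zeta)^4\le\alpha^{-1/2}\chi_0^2+C_\alpha\zeta^4 .$$

With $g$ evaluated at $\theta+Z$, it follows that

$$\mathcal G_{\tilde g}(\theta)\ge\alpha\chi_0^2\mathcal G_g(\theta)+E\big\{(\alpha-\alpha^{3/2})\chi_0^2\|g\|^2-4\chi_0\|g\||\zeta|\|Z\|-2M\zeta^2\|Z\|-C_\alpha M^2\zeta^4\big\}.$$

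The first two terms in braces sum to at least $-C_\alpha\zeta^2\|Z\|^2$. Hence, by (5.4),

$$\mathcal G_{\tilde g}(\theta)\ge\alpha\gamma I[\theta=0]-B^{-5}-\frac{C_\alpha M}{(\|\theta\|\vee B)^2\log^2B}. \tag{5.5}$$

*Step III: return to finite samples.* Put

$$g_N=N^{-1/2}\tilde g\big(\sqrt N(\hat F-F_0)\big),\qquad\Gamma_N(F)=\big(\alpha\gamma N^{-1}I[F=F_0]-\Delta_{g_N}(F)\big)_+ .$$

We show that the shortfall $\Gamma_N$ has small price. With $\theta=\sqrt N(F-F_0)$, the quantity $N\Delta_{g_N}(F)$ is given by the formula for $\mathcal G_{\tilde g}(\theta)$, with $Z$ replaced by $Z_N=\sqrt N(\hat F-F)$. There are three regions.

(a) *$\|\theta\|\le2B^2$.* The function $\tilde g$ is bounded and uniformly continuous. By (2.3), and by (5.1) for arbitrary sequences $F_N\to F_0$, we have $N\Delta_{g_N}(F)-\mathcal G_{\tilde g}(\theta)\to0$ uniformly in this region. For large $N$, (5.5) gives

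$$N\Gamma_N\le2B^{-5}+\frac{C_\alpha M}{(\|\theta\|\vee B)^2\log^2B}.$$

Divide the region into the ball $\|\theta\|\le B$ and $O(\log B)$ dyadic shells. By Lemma 6, this part of $\Gamma_N$ has price at most $C/B+C_\alpha M/\log B$.

(b) *$2B^2<\|\theta\|\le N^{1/8}$.* Here $g_N\ne0$ requires $\|Z_N\|\ge\|\theta\|/2$. By (2.3), $N\Gamma_N\le CM^2e^{-c\|\theta\|^2}$. Applying Lemma 6 on dyadic shells bounds the price of this part by $CM^2e^{-cB^4}$.

(c) *$\|\theta\|>N^{1/8}$.* Since $\|Z_N\|\le\sqrt N$,

$$N\Gamma_N\le(2M\sqrt N+M^2)\Pr\nolimits_F(g_N\ne0).$$

For large $N$, the probability is at most $Ce^{-cN^{1/4}}$ by (2.3). It is also at most $\Pr_F\{\|P_x-P_0\|\le N^{-1/4}\}$ by (2.2). Take the geometric mean of these two bounds and apply Lemma 5(b). The price of this part tends to zero as $N\to\infty$.

Given $\epsilon>0$, we can therefore fix $B$ so that $\Lambda(\Gamma_N)<\epsilon$ for all large $N$. Choose $g_N^*$ with $\Gamma_N\le\epsilon\Delta_{g_N^*}$. By concavity, $(g_N+\epsilon g_N^*)/(1+\epsilon)$ has gain at least

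$$\frac{\alpha\gamma}{(1+\epsilon)N}\,I[F=F_0]$$

at every $F$. The corresponding estimator is safe. Letting $\epsilon\downarrow0$, $\alpha\uparrow1$ and $\gamma\uparrow\operatorname{tr}\Sigma-R^*$ completes the proof. □

## 6. An example and some remarks

**EXAMPLE** (*the two laboratories*). Let $w_1=1$ and $w_2(t)=1+\varepsilon t$, and let $F_0$ be uniform. As $\varepsilon\to0$, $\Sigma$ tends in trace norm to the covariance of the Brownian bridge, which has eigenvalues $(\pi l)^{-2}$ and trace $1/6$. With $d=5$, the relative gain guaranteed by (5.3) tends to

$$\frac{15}{55\pi^2}\Big/\frac16=\frac{18}{11\pi^2}=0.165\ldots$$

So for each sufficiently small $\varepsilon\ne0$ and all large $N$, a safe estimator removes more than 16 percent of the risk at $F_0$. At $\varepsilon=0$ no safe estimator removes any.

(i) *The role of the bias.* Nonproportionality enters the proof of Theorem 2 only through (4.1). The size of the departure from proportionality affects how large $N$ must be, but the limit $R^*$ depends on the model only through $\Sigma$.

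(ii) *The estimators.* The estimators of Theorem 2 depend on $F_0$. They are constructed to determine what is possible, and we have no useful bound on the sample size at which their gain approaches its limit.

(iii) *Cases not covered.* For $s\ge3$ we have not shown that inadmissibility always begins at $N=4$. Weights with zeros or jumps, including those of Vardi's three scientists, fall outside our assumptions.

## APPENDIX

### Proof of Lemma 3

**Part (a).** Put $\ell_j=w_2(t_j)/w_1(t_j)$. By (2.1), the NPMLE for multiplicities $r'$ is proportional to $r'_l/\{w_1(t_l)(1+u\ell_l)\}$, where $u>0$ solves

$$\sum_l\frac{r'_l}{1+u\ell_l}=n_1 .$$

If $u_j$ denotes the solution for $r'=r+e_j$, then

$$H=\frac{(1+u_1\ell_3)(1+u_2\ell_1)(1+u_3\ell_2)}{(1+u_1\ell_2)(1+u_2\ell_3)(1+u_3\ell_1)}.$$

This is real analytic in $(\ell_1,\ell_2,\ell_3)\in(0,\infty)^3$. The range of $w_2/w_1$ contains an interval, so it suffices to find $r$ for which $H\not\equiv1$ on $(0,\infty)^3$. We may assume $n_1\ge n_2$. Set $\ell_2=1$ and $\ell_3=\ell$, and let $\ell_1\to0$.

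If $n_2\ge2$, take $r=(n_1-1,1,n_2-1)$. Then $u_1\to\infty$, while the limits of $u_2$ and $u_3$ satisfy

$$\frac2{1+u_2}+\frac{n_2-1}{1+u_2\ell}=1,\qquad\frac1{1+u_3}+\frac{n_2}{1+u_3\ell}=1 .$$

The limit of $H$ is $\ell(1+u_3)/(1+u_2\ell)$. As $\ell\to\infty$ we have $u_2=1+O(1/\ell)$ and $u_3\sim(n_2/\ell)^{1/2}$. So this limit exceeds one for large $\ell$.

If $n_2=1$, then $n_1\ge3$, and we take $r=(n_1-2,1,1)$. The limiting equations are

$$\frac1{1+u_1}+\frac1{1+u_1\ell}=1,\qquad\frac2{1+u_2}+\frac1{1+u_2\ell}=2,\qquad\frac1{1+u_3}+\frac2{1+u_3\ell}=2 .$$

Thus $u_1=\ell^{-1/2}$, and as $\ell\to\infty$ we have $u_2\sim(2\ell)^{-1/2}$ and $u_3\to0$. The limit of $H$ tends to $\sqrt2$.

**Part (b).** Choose $t$ so that some $w_i/w_1$ takes three distinct values at $t_1,t_2,t_3$. Write $w_{ij}=w_i(t_j)$, and define

$$p_j=e^{\theta_j},\qquad W_i=\sum_jw_{ij}p_j,\qquad\Phi(\theta)=\sum_i\lambda_i\log W_i .$$

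For multiplicities $Nq$, the likelihood equation is $\nabla\Phi(\theta)=q$. The Legendre transform $\Psi$ of $\Phi$ is smooth on the open simplex, jointly with $\lambda$ and the $w_{ij}$, and $\partial_{e_j-e_l}\Psi(q)=\theta_j-\theta_l$.

Read subscripts $j$ modulo 3, and put $d_j=e_{j+1}-e_{j+2}$. With $q=\{r+(1,1,1)/3\}/N$,

$$\log H=\sum_j\partial_{d_j}\Psi\Big(q+\frac{d_{j-1}-d_{j+1}}{3N}\Big).$$

Expand about $q$. The terms of orders zero and one cancel. For commuting symbols with sum zero we have $\sum_jd_j(d_{j-1}-d_{j+1})^2=-9d_1d_2d_3$. Hence

$$\log H=-\frac{\kappa(q)}{2N^2}+O(N^{-3}),\qquad\kappa=\partial_{d_1}\partial_{d_2}\partial_{d_3}\Psi, \tag{A.1}$$

locally uniformly in $q$, $\lambda$ and the weights. By continuity, it suffices to prove that $\kappa\not\equiv0$ for the chosen $t$ and the limiting $\lambda$.

Put

$$\pi_{ij}=\frac{w_{ij}p_j}{W_i},\qquad c_j=\sum_i\lambda_i\pi_{i,j+1}\pi_{i,j+2},\qquad a_j=\frac{c_j}{c_1c_2+c_2c_3+c_3c_1}.$$

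The Hessian $\Phi''$ has zero row sums, and its $(j+1,j+2)$ entry is $-c_j$. Therefore $v_j=a_{j+1}e_{j+1}-a_{j+2}e_{j+2}$ satisfies $\Phi''v_j=d_j$, and $\kappa=-\Phi'''(v_1,v_2,v_3)$.

Let $V(y)=(y_1-y_2)(y_2-y_3)(y_3-y_1)$ and $y_{ij}=a_j\pi_{ij}$. Since $\Phi'''$ is the $\lambda$-weighted sum of the third central moments of the laws $\pi_i$,

$$\kappa=\sum_i\lambda_i\sum_j\pi_{ij}V(y_i-a_je_j).$$

The polynomial $V$ is homogeneous of degree three and quadratic in each variable. So the inner sum equals

$$-2V(y_i)-\sum_ja_jy_{ij}(y_{i,j+1}-y_{i,j+2}).$$

The quantity $\sum_i\lambda_iy_{ij}y_{il}$ is the same for all pairs $j\ne l$, so the second part vanishes on summing over $i$. Thus $\kappa=-2\sum_i\lambda_iV(y_i)$. Up to a nonzero factor, this is

$$\tilde\kappa(p)=\sum_i\frac{\lambda_i}{W_i^3}\,V(w_{i1}G_1,w_{i2}G_2,w_{i3}G_3),\qquad G_j=\sum_k\frac{\lambda_kw_{k,j+1}w_{k,j+2}}{W_k^2}. \tag{A.2}$$

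We show that this rational function of $p$ has a pole. Merge samples whose rows $(w_{i1},w_{i2},w_{i3})$ are proportional, and rescale $p$ so that the first row is $(1,1,1)$. Near a generic point of the plane $W_1=0$, each $G_j$ equals $\lambda_1W_1^{-2}+O(1)$. The term $i=1$ of (A.2) is $O(W_1^{-3})$, and so on this plane

$$W_1^6\tilde\kappa=\lambda_1^3\sum_{i\ne1}\lambda_i\,\frac{V(w_{i1},w_{i2},w_{i3})}{W_i^3}. \tag{A.3}$$

At least one numerator is nonzero, by the choice of $t$. If $W_i=bW_k$ on the plane, then $w_{ij}-bw_{kj}$ does not depend on $j$, and the two corresponding fractions in (A.3) are equal. Such terms cannot cancel, because the $\lambda_i$ are positive. Terms with nonproportional denominators have different poles. Hence (A.3) is not identically zero. So $\tilde\kappa$ is a nonzero rational function, and it cannot vanish for all positive $p$. □
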